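# On Residual Minimization for Elastic Composites: Modified System, Interface Beams, and Loss of Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physics-informed neural network (PINN) trained on an elliptic problem with discontinuous coefficients minimizes the risk of a modified equation. Luo and Zhou showed that residual minimization (RM) is therefore biased towards the solution of that equation. For systems, their proof assumes an *a priori* estimate. We ask whether the bias exists in two-phase linear elasticity, and find that the answer depends on the dimension. In the plane, the modified system is Fredholm of index zero for every anisotropy and contrast, and it is generically well posed. In space, every isotropic host admits an open set of homogeneous inclusion materials for which the risk gives no Hölder error bound, on any smooth strongly convex inclusion. If the interface is analytic, a generic small smooth perturbation of the inclusion material removes the bias altogether. Every pair of solutions in the two phases, with arbitrary jumps between them, is then the limit away from the interface of networks whose risk tends to zero.

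**Keywords**: residual minimization, PINN, implicit bias, anisotropic elasticity, Mizohata operator

**AMS**: 35J57, 35R05, 35R25, 65N15, 74B05

## 1 Introduction

Physics-informed neural networks solve a differential equation by minimizing its mean squared residual at sampled points [24, 25]. Composite materials are a natural application, since no mesh has to be fitted to the phases. However, random samples never fall on an interface. Practitioners therefore smooth the coefficients [9] or add interface terms to the risk [27, 28].

Luo and Zhou [18] explained what the plain method does. It discards the singular part of the derivative of the coefficients, and so sees a modified operator $\tilde L$ in non-divergence form. For their scalar equations they proved

$$\|w\|_{H^2(\Omega)}\le C\|\tilde Lw\|_{L^2(\Omega)}\qquad\text{for all }w\in H^2(\Omega)\cap H^1_0(\Omega).\tag{1}$$

A function with small risk is then close to the modified solution $\tilde u$, and generically far from the exact solution $u$. This is the implicit bias of RM. For systems, they take (1) as a hypothesis [18, Assumption 3.2].

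The theory of non-divergence equations supports (1) in the scalar case. Second-order estimates hold for any jump across a hyperplane [16, 17]. The piecewise constant counterexamples of Dong and Kim [6] use a cross point and an exponent $p\ne2$. The scalar arguments do not extend to systems [5, Section 3]. Other recent accounts of the failure of RM concern finitely many samples [19] or nonlinear effects such as shocks [8].

In this paper we examine (1), and the bias that it expresses, for linear elasticity. Our problems are linear and uniformly elliptic, the interface is smooth, and the risk is the population risk. We find that positivity of the elastic energy protects the modified system in two dimensions but not in three. In three dimensions the failure goes far beyond the loss of (1): **the risk can impose no transmission condition at all, not even continuity of the displacement.**

Several ideas come from earlier work.

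- Compatibility of the phases is the complementing condition of Agmon, Douglis and Nirenberg [1]. The invariance in Lemma 4.1 is familiar from the Stroh formalism [26], and normal forms of plane elastic tensors are due to Olver [23].
- The degeneracy in space is of the type studied by Mizohata [20] and Hörmander [12]. It also occurs in the oblique derivative problem [7].
- Exponentially accurate quasimodes are known for analytic scalar operators [4]. We give a direct construction for the transmission problem.
- Nirenberg [22] and Jacobowitz and Treves [14] removed all nonconstant solutions of a complex vector field by perturbing it. Section 6 follows this idea. Our degenerate points lie only on a curve, so we use the exponentially small tail of a quasimode to act inside a phase.

Section 2 fixes the setting and Section 3 describes the results. Section 4 treats the plane. Sections 5 and 6 treat three dimensions, and Section 7 states what remains open. The standard theorems that we use are listed in Appendix A.

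## 2 Preliminaries

### 2.1 Residual minimization and the modified system

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain. The **inclusion** $\Omega^+\Subset\Omega$ is a nonempty open set with smooth boundary $\Gamma$, and the **host** is $\Omega^-=\Omega\setminus\overline{\Omega^+}$. The unit normal $\nu$ points into $\Omega^+$. For $w:\Omega\to\mathbb R^{d'}$ put

$$L^\pm w=-\operatorname{div}(A^\pm Dw),$$

where $A^\pm\in C^\infty(\bar\Omega)$ take values in the symmetric linear maps of $\mathbb R^{d'\times d}$. The **symbol** $Q^\pm(\zeta)$ is the symmetric matrix defined by $a\cdot Q^\pm(\zeta)a=A^\pm(a\otimes\zeta):(a\otimes\zeta)$. We assume that it is positive definite for real $\zeta\neq0$. The products $\cdot$ and $:$ are always bilinear.

The exact solution $u\in H_0^1$ solves $-\operatorname{div}(ADu)=f$ weakly, where $A=A^\pm$ in $\Omega^\pm$. Following [18], the **modified operator** and the **risk** are

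$$\tilde Lw=L^\pm w\ \text{ in }\Omega^\pm,\qquad \tilde R(w)=\|\tilde Lw-f\|_{L^2(\Omega)}^2+\gamma\|w\|_{L^2(\partial\Omega)}^2,$$

with $\gamma>0$. For a smooth network, $\tilde R$ is the expectation of the empirical PINN risk under uniform sampling. We write $\mathcal H=H^2(\Omega)\cap H^1_0(\Omega)$. The constants $C,c>0$ may change between formulas and never depend on the small parameter $h$.

### 2.2 Linear elasticity

Here $d'=d$, and $e(w)=\frac12(Dw+Dw^{\mathsf T})$ is the strain. Let $\mathbb P_d$ be the open convex cone of positive definite symmetric maps of the space $S^{d\times d}$ of symmetric matrices. We extend these maps by zero to antisymmetric matrices, so that $ADw=Ae(w)$. An isotropic tensor has symbol

$$Q(\zeta)=\mu(\zeta\cdot\zeta)I+(\lambda+\mu)\zeta\otimes\zeta,\qquad \mu>0,\quad\lambda+\mu>0.$$

Elasticity tensors do not have the blockwise form of [18, Assumption 2.1], but the derivation of $\tilde L$ does not use that form.

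### 2.3 Example: an interface mode

An elementary example shows what can happen for a general system. Let $d=d'=2$ and

$$M=\begin{pmatrix}5&4\\4&5\end{pmatrix},\quad H=\begin{pmatrix}1&0\\0&4\end{pmatrix},\quad Q^-(\zeta)=M^3\zeta_1^2+M\zeta_2^2,\quad Q^+=HQ^-H.$$

These symbols come from coefficients of the form allowed in [18, Assumption 2.1]. For $M^+=H^{-1}MH$ and $a=(2,-1)$ we have $M^+a=-Ma$. Hence the function $U$ equal to $e^{MZ}a$ for $Z<0$ and to $e^{-M^+Z}a$ for $Z>0$ is $C^1$ and decays at both ends. For the interface $\{x_2=0\}$, the function $\cos(kx_1)U(kx_2)$ has zero residual at every frequency $k>0$.

We must decide whether elastic materials carry such modes, and what the modes do on a closed curved interface.

## 3 Main contributions

### 3.1 Establishing the bias in the plane

No two plane elastic materials carry an interface mode (Theorem 4.3). The same holds for isotropic materials in every dimension. In these cases $\tilde L$ is Fredholm of index zero, and (1) holds for an open dense set of coefficients (Theorem 4.4). No smallness of the contrast or of the anisotropy is needed.

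### 3.2 Identifying an instability in space

For every isotropic host we construct an anisotropic material with an interface mode. The mode survives perturbation of the material. On a convex interface, curvature confines it to a beam whose residual is smaller than any power of its wavelength. The risk then gives no Hölder bound on the $L^2$ error, even on bounded subsets of $H^2$ (Theorem 5.6).

### 3.3 Understanding the loss of implicit bias

A beam can be made very large at almost no cost in risk. A very small change of the material then converts it into a prescribed source. For generic inclusion materials near those above, this makes $\tilde LC_c^\infty(\mathcal N)$ dense in $L^2(\mathcal N)$ for arbitrarily thin collars $\mathcal N$ of $\Gamma$ (Theorem 6.3). Any mismatch between the phases can thus be repaired inside a collar with arbitrarily small risk (Theorem 6.4).

### 3.4 Connection of the contributions

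All the results start from Lemma 4.1.

- **Plane:** Proposition 4.2 and Theorem 4.3 $\Rightarrow$ Theorem 4.4.
- **Instability:** Lemmas 5.1–5.4 $\Rightarrow$ Proposition 5.5 $\Rightarrow$ Theorem 5.6.
- **Loss of bias:** Proposition 5.5 and Lemma 6.1 $\Rightarrow$ Lemma 6.2 $\Rightarrow$ Theorems 6.3 and 6.4.

## 4 Compatibility of the phases

### 4.1 Necessary and sufficient condition for the elliptic estimate

For constant symbols and linearly independent $\xi,\nu\in\mathbb R^d$, define $P:H^2(\mathbb R;\mathbb C^{d'})\to L^2(\mathbb R;\mathbb C^{d'})$ by

$$PU=Q^\pm(\xi-i\nu\partial_Z)U\quad\text{on }\pm Z>0.$$

An **interface mode** is a nonzero element of $\operatorname{Ker}P$. The phases are **compatible** if their frozen symbols have no interface mode for any $x\in\Gamma$, with $\nu=\nu(x)$ and any nonzero tangent vector $\xi$.

For a single symbol $Q$, let

$$E(Q;\xi,\nu)=\{iU(0)\otimes\xi+U'(0)\otimes\nu:\ Q(\xi-i\nu\partial_Z)U=0,\ U(+\infty)=0\}.$$

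Its elements are the gradients at the origin of the decaying solutions $e^{i\xi\cdot x}U(\nu\cdot x)$.

**Lemma 4.1** (stable gradients).

1. *The space $E$ has dimension $d'$ and depends continuously on $Q$. Moreover $E\cap\bar E=\{0\}$ and $\bar E=E(Q;\xi,-\nu)$.*
2. *It depends on $(\xi,\nu)$ only through the oriented plane that they span.*
3. *The operator $P$ is Fredholm of index zero, and $\operatorname{Ker}P\cong E(Q^+)\cap\overline{E(Q^-)}$.*

*Proof.* (1) The real polynomial $p\mapsto\det Q(\xi+p\nu)$ has degree $2d'$ and no real root. So the solutions of the ODE split into two spaces of dimension $d'$, which decay at $+\infty$ and at $-\infty$ and vary continuously with $Q$. The map $U(Z)\mapsto-\overline{U(-Z)}$ exchanges them and conjugates the gradient. The gradient determines the Cauchy data.

(2) Suppose that the roots are simple. Then $E$ is spanned by the matrices $a\otimes\zeta$ with $Q(\zeta)a=0$, $\zeta=\xi+p\nu$ and $\operatorname{Im}p>0$. The nonzero complex multiples of vectors $\xi+p\nu$ with $\operatorname{Im}p>0$ are exactly the $\zeta$ for which $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ is a positive basis of the plane. This description does not involve the choice of basis.

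The discriminant is a polynomial in the coefficients of $Q$, and it is nonzero when $Q(\xi+p\nu)=\operatorname{diag}(1+jp^2)_{j\le d'}$. Symbols with simple roots are therefore dense, and continuity gives the general case.

(3) On each half-line the operator is onto and has a kernel of dimension $d'$. Matching $U$ and $U'$ at $0$ imposes $2d'$ conditions, so the index is zero. The description of the kernel follows from (1). ∎

**Proposition 4.2** (criterion for the elliptic estimate). *The phases are compatible if and only if*

$$\|w\|_{H^2}\le C\big(\|\tilde Lw\|_{L^2}+\|w\|_{L^2}\big)\qquad\text{for all }w\in\mathcal H.\tag{2}$$

*Proof.* Suppose that they are compatible. By Lemma 4.1 and compactness, $P$ is uniformly invertible for $x\in\Gamma$ and $|\xi|=1$. Scaling and the tangential Fourier transform give $\|D^2w\|_{L^2}\le C\|\tilde Lw\|_{L^2}$ for the frozen problem with a flat interface.

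Near a point of $\Gamma$, flatten the interface by a diffeomorphism tangent to the identity. On a small ball, the error in the leading coefficients is absorbed by this estimate. Away from $\Gamma$ use (A1). A partition of unity and interpolation give (2).

Conversely, let $U$ be an interface mode. In flattening coordinates $(y,z)$ centered at the point in question, take

$$w_h=\chi\big(h^{-1/2}(y,z)\big)e^{i\xi\cdot y/h}U(z/h),$$

where $\chi$ is a cutoff equal to $1$ near $0$. The leading coefficients vary by $O(h^{1/2})$ on the support in each phase. A derivative of the cutoff costs $h^{-1/2}$ instead of $h^{-1}$. Hence $\|\tilde Lw_h\|_{L^2}+\|w_h\|_{L^2}\le Ch^{1/2}\|w_h\|_{H^2}$, and (2) fails for the real or imaginary parts. ∎

### 4.2 Compatibility in plane elasticity

**Theorem 4.3** (absence of elastic interface modes). *Let $A^\pm$ take values in $\mathbb P_d$. If $d=2$, or if both phases are isotropic, then the phases are compatible.*

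*Proof.* Let $d=2$. Fix an orientation and write $E(A)$ for the space in Lemma 4.1. Put

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Claim 1.** *We have $E(A)=\operatorname{span}\{\Pi+iJ,\ X+iY\}$, where $\Pi,X,Y$ are real symmetric, $\Pi$ is definite, and $X,Y$ span a plane $\mathcal P$ containing no definite matrix.*

For $G\in GL_2(\mathbb R)$, define $A_G$ by $A_G(G^{\mathsf T}eG):(G^{\mathsf T}eG)=Ae:e$. The substitution $u\mapsto G^{\mathsf T}u(G\,\cdot)$ maps solutions for $A$ to solutions for $A_G$. By Lemma 4.1, the space $G^{\mathsf T}E(A)G$ equals $E(A_G)$ if $\det G>0$, and its conjugate if $\det G<0$.

On $S^{2\times2}$ the determinant is a quadratic form of signature $(1,2)$. It can be diagonalized simultaneously with the positive form $Ae:e$. One basis vector is then a definite matrix, and some $G\in SL_2$ maps it to a multiple of $I$. The other two become orthogonal trace-free matrices, and a rotation maps them to multiples of $\sigma_1,\sigma_2$. Since $SL_2$ fixes $J$ and preserves definiteness, we may assume that $A$ is diagonal in the basis $I,\sigma_1,\sigma_2$.

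The choice $G=J$ now preserves $A$, fixes $I,J$, and negates $\sigma_1,\sigma_2$. Thus $E$ is the sum of a subspace of $\operatorname{span}\{I,J\}$ and a subspace of $\operatorname{span}\{\sigma_1,\sigma_2\}$. Since $E$ contains no nonzero real matrix, both are lines, of the form

$$\mathbb C(aI+iJ)\quad\text{and}\quad\mathbb C(\sigma_1+ib\sigma_2),\qquad a,b\ne0.$$

The reflection $G=\sigma_1$ preserves $A$, fixes $I,\sigma_1$, and negates $J,\sigma_2$. It maps $E$ to $\bar E$, so $a$ and $b$ are real. This proves the claim.

**Claim 2.** *The sign of $\Pi$ and the orientation of the basis $(I,X,Y)$ do not depend on $A$.*

The line $\mathbb C(X+iY)$ is the transversal intersection of $E$ with the complex symmetric matrices. So the oriented plane $\mathcal P$, and the class of $\Pi$ modulo $\mathcal P$, are determined by $E$ and vary continuously. The plane $\mathcal P$ separates the positive definite matrices from the negative definite ones. Both signs are therefore locally constant on the connected set $\mathbb P_2$.

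Now consider an element of $E(A^+)\cap\overline{E(A^-)}$. Comparing antisymmetric parts, we obtain a relation

$$\alpha(\Pi^++\Pi^-)+\beta(X^++iY^+)=\beta'(X^--iY^-).$$

By Claim 2, the matrix $\Pi^++\Pi^-$ is definite, and $(X^+,Y^+)$ and $(X^-,Y^-)$ are equally oriented bases of $S^{2\times2}/\mathbb R(\Pi^++\Pi^-)$. Multiplication by a nonzero complex number preserves the orientation of real and imaginary parts, whereas conjugation reverses it. Hence $\beta=\beta'=0$, and then $\alpha=0$.

For isotropic phases in any dimension, split $U$ into its components in and orthogonal to the plane of $\xi,\nu$. The equations decouple. The first component is an interface mode of plane elasticity unless it vanishes. The second solves $U''=|\xi|^2U$ on $\mathbb R$. Both are therefore zero. ∎

**Theorem 4.4** (implicit bias in plane and isotropic elasticity). *Under the hypotheses of Theorem 4.3, the following hold.*

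1. *The operator $\tilde L:\mathcal H\to L^2$ is Fredholm of index zero. For each $f\in L^2$, the minimizers of $\tilde R$ on $\mathcal H$ form a nonempty finite-dimensional affine space $\tilde{\mathcal U}$, and*
$$\operatorname{dist}_{H^2}(w,\tilde{\mathcal U})^2\le C\big(\tilde R(w)-\min\nolimits_{\mathcal H}\tilde R\big)\qquad\text{for }w\in\mathcal H.$$
2. *Let $\tilde L_t$ be obtained by replacing $A^+$ with $A^-+t(A^+-A^-)$. Then $\tilde L_t$ is an isomorphism for all but finitely many $t\in[0,1]$.*

*In particular, in each of the two classes there is an open dense set of coefficients for which (1) holds, the modified solution $\tilde u$ exists for every $f$, and $\|w-\tilde u\|_{H^2}^2\le C\tilde R(w)$ on $\mathcal H$.*

*Proof.* Both classes are convex, so every $\tilde L_t$ satisfies (2). It therefore has closed range and finite-dimensional kernel. The operator $\tilde L_0=L^-$ is an isomorphism by (A1). Now (A3) gives the index and part (2).

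Let $\tilde u$ solve the modified system with $f$ replaced by its orthogonal projection onto the range. Then $\tilde R(w)-\min\tilde R=\|\tilde L(w-\tilde u)\|_{L^2}^2$, which gives the inequality in part (1). Finally, invertibility is an open condition, and it is dense by part (2). ∎

## 5 Interface beams in three dimensions

From now on $d=3$, and $A^-\in\mathbb P_3$ is an arbitrary constant isotropic tensor. The inclusion is **strongly convex**, meaning that it is convex and $\Gamma$ has positive principal curvatures. Its lower boundary is a graph $x_3=\psi(y)$, where $y=(x_1,x_2)$, $D^2\psi>0$, and $D\psi$ takes every value. We use the coordinates $(y,z)$ with $z=x_3-\psi(y)$.

The model operator at slope $g$ and frequency $\eta$ is

$$P(A^+,g,\eta)=Q^\pm\big((\eta_1,\eta_2,0)+(\eta_3-i\partial_Z)(-g_1,-g_2,1)\big)\quad\text{on }\pm Z>0.$$

### 5.1 A critical material

**Lemma 5.1** (a nondegenerate interface mode). *There is $A_*\in\mathbb P_3$ with the following properties. The kernel of $P_*=P(A_*,0,\mathbf e_1)$ is spanned by a function $U$ with $U_2(0)\ne0$. If $0\neq V\in L^2$ annihilates the range of $P_*$, then*

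$$a=\int_{\mathbb R}V\cdot(\partial_{\eta_2}P)U,\qquad b=-\int_{\mathbb R}V\cdot(\partial_{g_2}P)U$$

*satisfy $a\ne0$ and $\operatorname{Im}(b/a)>0$.*

*Proof.* **The host.** Put $\varrho=(\lambda+\mu)/(\lambda+3\mu)\in(0,1)$ and $n=(i,0,1)$. The decaying solutions on $Z<0$ are $(v-\varrho Z(n\cdot v)n)e^Z$ with $v\in\mathbb C^3$. They satisfy

$$U'(0)=M^-U(0),\qquad M^-=I-\varrho\,n\otimes n.$$

**The inclusion.** For $m>0$ set

$$r=1-\varrho+\frac{\varrho^2}{1+\varrho+m}\in(0,1),\qquad q_j=\Big(\frac1{j+1},\frac1{j+r}\Big),\quad j=2,3.$$

The matrix $K$ with columns $q_2,q_3$ is invertible because $r\neq1$. Define matrices with indices in $\{2,3\}$ by

$$M=K\operatorname{diag}(2,3)K^{-1},\qquad T=(KK^{\mathsf T})^{-1},\qquad S=TM^2.$$

Then $T$, $TM$ and $S$ are symmetric and positive definite. With $\mathbf p=(2e_{23},e_{33})$ and $\mathbf k=(2e_{12},2e_{13})$, let

$$A_*e:e=m^2S_{33}e_{11}^2-2e_{11}(S\mathbf p)_3+\mathbf p\cdot T\mathbf p+\mathbf k\cdot S\mathbf k+2s\,e_{22}e_{12}+s'e_{22}^2.\tag{3}$$

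As $m\to\infty$, the matrices $S,T$ have positive definite limits. Fix $m$ so large that the first four terms are positive definite in $(e_{11},\mathbf p,\mathbf k)$. For any $s$, we then have $A_*\in\mathbb P_3$ once $s'$ is large.

Insert $e=\operatorname{sym}(v\otimes\zeta)$ with $\zeta_2=0$. The terms containing $\zeta_1\zeta_3$ cancel, and

$$Q^+(\zeta)=\mathbf S\zeta_1^2+\mathbf T\zeta_3^2,\qquad\mathbf S=\operatorname{diag}(m^2S_{33},S),\quad\mathbf T=\operatorname{diag}(S_{33},T).$$

The decaying solutions on $Z>0$ are $e^{-M^+Z}v$, where $M^+=\operatorname{diag}(m,M)$. In particular, $P_*$ does not depend on $s$ or $s'$.

**Kernel and cokernel.** Interface modes correspond to null vectors of $M^++M^-$. The Schur complement of its $(1,1)$ entry is $M+\operatorname{diag}(1,r)$, which maps both $q_2$ and $q_3$ to $(1,1)$. Its kernel is thus spanned by $q_2-q_3$, and its left kernel by $(-1,1)$. We may take

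$$U_2(Z)=\tfrac13e^{-2Z}-\tfrac14e^{-3Z}\qquad(Z>0).$$

On $Z>0$ we have $V=e^{-M^+Z}V_0$. Here $V_0\ne0$, since otherwise $V$ would solve the transposed host equation on all of $\mathbb R$ and vanish. Test against any $W\in H^2$ that is a decaying solution on $Z<0$. Integration by parts and the symmetry of $\mathbf TM^+$ give

$$0=\mathbf TV_0\cdot(M^++M^-)W(0).$$

So we may normalize the last two components of $V_0$ to be $KK^{\mathsf T}(-1,1)$. Then

$$V_2(Z)=c_2e^{-2Z}+c_3e^{-3Z}\quad(Z>0),\qquad c_j=\frac1{j+1}\Big(\frac1{j+r}-\frac1{j+1}\Big)>0.$$

Direct integration yields

$$I_0=\int_0^\infty V_2U_2=\frac{c_2}{30}+\frac{c_3}{40}>0,\qquad I_1=\int_0^\infty V_2U_2'=-\frac{c_2}{60}-\frac{c_3}{120}<0.$$

**The sign.** At $\zeta_2=0$, the matrix $\partial_{\zeta_2}Q^+$ is independent of $s'$. It depends on $s$ only through the term $s\zeta_1\mathbf e_2\otimes\mathbf e_2$. Hence $a=a_0+sI_0$ and $b=b_0-isI_1$, with $a_0,b_0$ independent of $s,s'$. As $s\to\infty$, the ratio $b/a$ tends to $-iI_1/I_0$, which has positive imaginary part. Choose $s$ large, and then $s'$. ∎

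### 5.2 Dispersion relation

We need spaces that control profiles for complex $Z$. Fix $\kappa>0$ smaller than all decay rates of the two ODEs in $P_*$. Fix $\Lambda$ larger than the norms of their first-order system matrices. Let $\mathcal Y$ be the Banach space of pairs $(F^+,F^-)$ of entire $\mathbb C^3$-valued functions with finite norm

$$\sum_\pm\Big(\sup_{Z\in\mathbb C}e^{-\Lambda|Z|}|F^\pm(Z)|+\sup_{\pm Z\ge0}e^{\kappa|Z|}|F^\pm(Z)|\Big).$$

Let $\mathcal X$ consist of the pairs $W$ with $W,W',W''\in\mathcal Y$ whose values and first derivatives agree at $0$. We identify a pair with the function equal to $F^\pm$ on $\pm Z>0$.

For parameters near $(A_*,0,\mathbf e_1)$, every decaying solution of either ODE satisfies these bounds. So $P$ has the same kernel in $\mathcal X$ as in $H^2$.

The operator $P_*:\mathcal X\to\mathcal Y$ has index zero. Indeed, convolution with the Green function solves each half-line equation with decay $e^{-\kappa|Z|}$. The solution extends to an entire function, and Gronwall's inequality on rays bounds it by $Ce^{\Lambda|Z|}$. The count in Lemma 4.1 then applies.

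**Lemma 5.2** (dispersion relation). *There is a holomorphic function $\vartheta(A^+,g)$ near $(A_*,0)$ with*

$$\vartheta(A_*,0)=0,\qquad\operatorname{Im}\partial_{g_2}\vartheta>0,$$

*such that, near $(A_*,0,\mathbf e_1)$, the operator $P$ has a nonzero kernel exactly when $\eta_2=\vartheta\eta_1$. On this set there are holomorphic families $U\in\mathcal X$, $\ell\in\mathcal Y^*$ and $G\in\mathcal L(\mathcal Y,\mathcal X)$ with*

$$PU=0,\quad U_2(0)=1,\quad\ell(\partial_{\eta_2}P)U\ne0,\quad PGF=F\ \text{ whenever }\ell F=0.$$

*Proof.* The conjugate $\bar V$ is a decaying solution on each half-line, so it belongs to $\mathcal Y$. It is not in the range of $P_*$, because $\int V\cdot\bar V\ne0$. Hence

$$(W,t)\mapsto(PW+t\bar V,\ W_2(0))$$

is an isomorphism from $\mathcal X\times\mathbb C$ to $\mathcal Y\times\mathbb C$ near the base point. Write its holomorphic inverse as $(F,t)\mapsto(GF+tU,\ \ell F-t\delta)$. Then $PGF+(\ell F)\bar V=F$ and $PU=\delta\bar V$. The kernel of $P$ is nonzero exactly when $\delta=0$.

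At the base point, $\ell$ is a nonzero multiple of $F\mapsto\int V\cdot F$, and $d\delta=\ell(dP)U$. By Lemma 5.1 we can solve $\delta=0$ for $\eta_2$, and the solution has $g_2$-derivative $b/a$.

The substitutions $U(tZ)$ and $e^{-itZ}U(Z)$ show that the zero set is locally invariant under positive scaling of $\eta$ and under real translation of $\eta_3$. By holomorphy it has the form $\eta_2=\vartheta\eta_1$. The remaining inequalities hold by continuity. ∎

At the base point, the matrix

$$\mathcal E_0=\operatorname{Im}\operatorname{sym}\big(iU(0)\otimes(1,\vartheta,0)+U'(0)\otimes(-g,1)\big),\tag{4}$$

with $U$ taken at $\eta=(1,\vartheta,0)$, has $(1,2)$ entry $1/2$. We shrink the domain of $\vartheta$ so that $\mathcal E_0\ne0$ throughout.

For a tensor field $A^+$, put $\omega(x)=\vartheta(A^+(x),D\psi(y))$ wherever this is defined. We call $x_0\in\Gamma$ a **Mizohata point** if

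$$\omega(x_0)\in\mathbb R,\qquad(\partial_{y_2}-\omega\,\partial_{y_1})\operatorname{Im}\omega\,(x_0)>0.\tag{5}$$

Let $\mathfrak U$ be the set of fields $A^+\in C^\infty(\bar\Omega;\mathbb P_3)$ that have such a point.

**Lemma 5.3** (curvature produces a Mizohata point). *The set $\mathfrak U$ is open in the $C^1$ topology. There is an open neighborhood $\mathcal O\subset\mathbb P_3$ of $A_*$, independent of the inclusion, such that every constant tensor in $\mathcal O$ belongs to $\mathfrak U$.*

*Proof.* By (5), $\operatorname{Im}\omega$ changes sign on $\Gamma$ at $x_0$. After a small $C^1$ perturbation it has a nearby zero, at which the strict inequality persists.

For constant $A^+$ near $A_*$, the intermediate value theorem gives a small real $g^*=(0,g_2^*)$ at which $\vartheta^*=\vartheta(A^+,g^*)$ is real. Then $\xi=(1,\vartheta^*,0)$ and $\nu=(-g^*,1)$ carry an interface mode. By Lemma 4.1, so do $\xi$ and $\nu-t\xi$. Thus $\vartheta$ is constant on the line $g^*+t(1,\vartheta^*)$ for small $t$, and

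$$D_g\vartheta=(\partial_{g_2}\vartheta)\,\tau\quad\text{at }g^*,\qquad\tau=(-\vartheta^*,1).$$

At the point of $\Gamma$ where $D\psi=g^*$, the derivative in (5) equals $(\operatorname{Im}\partial_{g_2}\vartheta)\,\tau\cdot D^2\psi\,\tau>0$. ∎

### 5.3 Instability occurs

The next lemma is the classical analytic WKB argument with Nagumo norms, written for operator coefficients.

**Lemma 5.4** (analytic amplitudes). *For $j=0,1,2$, let $P_j$ be a differential operator of order at most $j$ with holomorphic $\mathcal L(\mathcal X,\mathcal Y)$-valued coefficients near $0\in\mathbb C^3$. Let $U,\ell,G$ be holomorphic, with $P_0U=0$ and with $P_0GF=F$ whenever $\ell F=0$. Suppose that the scalar operator $\alpha\mapsto\ell P_1(\alpha U)$ has nonzero first-order part at $0$.*

*Then, for small $h$, there are uniformly bounded holomorphic $\mathcal X$-valued functions $\mathcal B_h$ on a fixed neighborhood of $0$ such that*

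$$\mathcal B_h(0)=U(0)+O(h),\qquad\|(P_0+hP_1+h^2P_2)\mathcal B_h\|_{\mathcal Y}\le Ce^{-c/h}.$$

*Proof.* Straighten the vector field in the scalar operator. Multiply $U$ by a solution of the homogeneous scalar equation that equals $1$ at $0$, and rescale $\ell$. We may then assume $\ell P_1(\alpha U)=\partial_2\alpha$.

Set $B_{-1}=0$ and $B_0=U$. For $n\ge1$ define

$$F_n=-P_1B_{n-1}-P_2B_{n-2},\qquad\alpha_n=-\int_0^{x_2}\ell(P_1GF_n+P_2B_{n-1}),\qquad B_n=GF_n+\alpha_nU.$$

We have $\ell F_1=0$, and the choice of $\alpha_n$ gives $\ell F_{n+1}=0$. Hence $P_0B_n=F_n$ for all $n\geq1$.

For small $\rho<1$, put $\mathsf d(x)=\rho-\sum_j|x_j|$ and $\|F\|_n=\sup_{\mathsf d>0}\mathsf d^n\|F\|$. Cauchy's estimate and radial integration give

$$\|F\|_{n+1}\le\|F\|_n,\qquad\|\partial_jF\|_{n+1}\le C(n+1)\|F\|_n,\qquad\Big\|\int_0^{x_2}F\Big\|_n\le\frac{\|F\|_{n+1}}n,$$

the last for $n\ge1$. Thus $\|\alpha_n\|_n\le C(\|F_n\|_n+n\|B_{n-1}\|_{n-1})$, and

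$$\|B_n\|_n\le C\big(n\|B_{n-1}\|_{n-1}+n^2\|B_{n-2}\|_{n-2}\big).$$

By induction, $B_n$ and its first two derivatives are bounded by $(C_1n)^n$ on a smaller neighborhood, for $n\ge1$.

Take $\mathcal B_h=\sum_{n\le n_h}h^nB_n$ with $n_h=\lfloor1/(2C_1h)\rfloor$. For $1\le n\le n_h$ we have $(C_1hn)^n\le C_1hn2^{1-n}$, so $\mathcal B_h=B_0+O(h)$. The residual involves only the last two terms and is $O(2^{-n_h})$. ∎

**Proposition 5.5** (interface beams). *Let $x_0$ be a Mizohata point near which $A^+$ and $\psi$ are analytic. Center $(y,z)$ at $x_0$. For small $h$ there are real $w_h\in H^2$, compactly supported in any prescribed neighborhood of $x_0$, with the following properties.*

1. *We have $\|\tilde Lw_h\|_{L^2}\le e^{-c/h}$, and $|\partial^\beta w_h|\le Ch^{-|\beta|}e^{-c(|y|^2+|z|)/h}$ for $|\beta|\le2$.*
2. *Near $x_0$, the restriction of $\mathcal E_h=h\,e(w_h)$ to $\Omega^+$ extends holomorphically to a fixed complex ball centered at $x_0$. There $|\mathcal E_h(x)|\le Ce^{C|x-x_0|/h}$, and $\mathcal E_h(x_0)$ has a nonzero limit as $h\to0$.*

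*Proof.* Let $\phi$ be the local holomorphic solution of

$$\partial_{y_2}\phi=\omega\,\partial_{y_1}\phi,\qquad\phi|_{y_2=0}=y_1+\tfrac i2ky_1^2.$$

Write $\omega_0=\omega(x_0)$ and $\omega_j=\partial_{y_j}\omega(x_0)$. Then $D\phi(0)=(1,\omega_0,0)$ is real. Differentiating the equation gives

$$y\cdot\operatorname{Im}D_y^2\phi(0)\,y=k(y_1+\omega_0y_2)^2+2(\operatorname{Im}\omega_1)y_1y_2+\operatorname{Im}(\omega_2+\omega_0\omega_1)y_2^2.$$

On the line $y_1=-\omega_0y_2$ this equals $\operatorname{Im}(\omega_2-\omega_0\omega_1)y_2^2$, which is positive for $y_2\ne0$ by (5). So the form is positive definite for large $k$. For small real $(y,z)$ it follows that

$$\operatorname{Im}\phi+\kappa|z|\ge c(|y|^2+|z|).\tag{6}$$

For an $\mathcal X$-valued amplitude $\mathcal B(y,z)$, consider

$$W=e^{i\phi/h}\,\mathcal B^\pm(y,z)(Z)\big|_{Z=z/h}\qquad\text{on }\pm z>0.$$

The matching conditions in $\mathcal X$ make $W$ a $C^1$ function. On the amplitude, $-ih\partial_y$ acts as $\partial_y\phi-ih\partial_y$, and $-ih\partial_z$ acts as $\partial_z\phi-i\partial_Z-ih\partial_z$. Therefore $h^2\tilde L$ acts as $P_0+hP_1+h^2P_2$, where

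$$P_0=P(A^+(x),D\psi,D\phi)$$

and the first-order part of $P_1$ is $-i\sum_j(\partial_{\eta_j}P)\partial_j$. By the equation for $\phi$, Lemma 5.2 supplies all hypotheses of Lemma 5.4.

Let $W_h$ correspond to $\mathcal B_h$, and set $w_h=\chi\operatorname{Im}W_h$, where the fixed cutoff $\chi$ equals $1$ near $x_0$. Part (1) follows from Lemma 5.4 and (6). In particular, the terms containing derivatives of $\chi$ are exponentially small.

Since $\phi(0)=0$ and the profiles have exponential type $\Lambda$, the function $hDW_h^+$ is holomorphic and bounded by $Ce^{C|x-x_0|/h}$. The imaginary part of $W_h^+$ extends as $(W_h^+(x)-\overline{W_h^+(\bar x)})/2i$. Finally, $\mathcal E_h(x_0)$ tends to the matrix (4). This proves part (2). ∎

**Theorem 5.6** (the risk does not control the error). *Let $A^+\in\mathcal O$ be constant, and let the inclusion be smooth and strongly convex. For every $N$ and all small $h$ there is $w\in\mathcal H$ with*

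$$\|w\|_{H^2}\le C_N,\qquad\|w\|_{L^2}\ge h^4,\qquad\|\tilde Lw\|_{L^2}\le h^N.$$

*If $\Gamma$ is analytic, $h^N$ can be replaced by $e^{-c/h}$. In particular, there is no $\alpha\in(0,1]$ for which*

$$\|w\|_{L^2}\le C\|\tilde Lw\|_{L^2}^\alpha\|w\|_{H^2}^{1-\alpha}\qquad\text{for all }w\in\mathcal H.$$

*Proof.* Suppose first that $\Gamma$ is analytic. The beams satisfy $|Dw_h(x_0)|\ge c/h$ and $\|D^2w_h\|_{L^\infty}\le Ch^{-2}$. Taylor's formula on a ball whose radius is a small multiple of $h$ gives $\|w_h\|_{L^2}\ge ch^{3/2}$. Take $w=h^2w_h$.

If $\Gamma$ is only smooth, replace $\psi$ by its Taylor polynomial of degree $n\ge2$ at the Mizohata point. This preserves (5). Construct the local beam for that graph, and use the same function of $(y,z)$ for the true graph. In these coordinates the coefficients of the two operators differ by $O(|y|^{n-1})$. By Proposition 5.5(1), the residual of $h^2w_h$ is $O(h^{(n-1)/2})$. Choose $n>2N+1$. ∎

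## 6 Loss of implicit bias

Theorem 5.6 leaves open the possibility that the risk still selects a solution away from the interface. We now show that generically it does not. In this section $\Gamma$ is analytic; a sphere is an example.

For large $j$, the **collar** $\mathcal N_j=\{x:\operatorname{dist}(x,\Gamma)<1/j\}$ is a tubular neighborhood of $\Gamma$ compactly contained in $\Omega$. We consider only such $j$. For a collar $\mathcal N$, the sets $\mathcal N^\pm=\mathcal N\cap\Omega^\pm$ are connected.

### 6.1 Sources created by a beam

We first find a point inside the inclusion at which the beam is much larger than its residual.

**Lemma 6.1** (lower bound on a small ball). *Let $F_h$ be holomorphic on $\{|x|<\rho\}\subset\mathbb C^3$, with $|F_h|\le C_0e^{C_0/h}$ and $|F_h(0)|\ge1/C_0$. Let $\mathcal K$ be a closed coordinate cube in the open real unit ball, and let $\beta>0$. For every sufficiently small $r>0$, and then all sufficiently small $h$, there is $x_h\in r\mathcal K$ such that*

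$$|F_h(x)|\ge e^{-\beta/h}\qquad\text{for all complex }x\text{ with }|x-x_h|\le h^3.$$

*Proof.* Apply Chebyshev's inequality (A4) on a line through $0$ and the center of $\mathcal K$. It gives $M>1$, independent of $r$, such that $|p(0)|\le M^n\max_{r\mathcal K}|p|$ for all polynomials of degree at most $n$.

Take $n=\lceil\beta/(2h\log M)\rceil$, and let $p$ be the Taylor polynomial of $F_h$ of degree $n$. Since $1/h\le Cn$, Cauchy's estimate on complex lines gives, for small $r$,

$$|F_h-p|\le2C_0e^{C_0/h}(r/\rho)^n\le2C_0M^{-2n}\qquad\text{on }|x|\le r.$$

Let $x_h$ maximize $|p|$ on $r\mathcal K$. Then $|p(x_h)|\ge M^{-n}/C_0$. Markov's inequality (A4) gives $|\partial^\alpha p(x_h)|\le(Cn^2/r)^{|\alpha|}|p(x_h)|$. For $|x-x_h|\le h^3$, Taylor's formula therefore yields

$$|p(x)-p(x_h)|\le\big(e^{Cn^2h^3/r}-1\big)|p(x_h)|=o(|p(x_h)|).$$

For small $h$ we conclude that $|F_h(x)|\ge M^{-n}/(2C_0)\ge e^{-\beta/h}$. ∎

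We write $\tilde L_A$ for the modified operator with inclusion tensor $A$.

**Lemma 6.2** (a small change of material creates a source). *Let $A\in\mathfrak U$ be a polynomial field and let $\mathcal N$ be a collar. There is $x_1\in\mathcal N^+$ with the following property. For every $S^{3\times3}$-valued distribution $\Sigma$ supported at $x_1$, there are*

- *fields $A_k\to A$ in $C^\infty(\bar\Omega)$,*
- *functions $\hat w_k\in H^2$ compactly supported in $\mathcal N$,*
- *smooth fields $\Sigma_k\to\Sigma$ in distributions, with supports shrinking to $x_1$,*

*such that $\|\tilde L_{A_k}\hat w_k+\operatorname{div}\Sigma_k\|_{L^2}\to0$.*

*Proof.* Take beams supported in $\mathcal N$, and fix $\beta>0$ with $\|\tilde L_Aw_h\|_{L^2}\le e^{-8\beta/h}$. Let $F_h=\mathcal E_h:\mathcal E_h$. Its value at $x_0$ has a positive limit.

Apply Lemma 6.1 at $x_0$, with a cube $\mathcal K$ in the open half-space $\nu(x_0)\cdot x>0$. Choose $r$ so small that $x_0+r\mathcal K\subset\mathcal N^+$ and $|\mathcal E_h|\le Ce^{\beta/(3h)}$ on $|x-x_0|\le r$. Along a sequence $h\to0$, the points $x_h$ converge to some $x_1\in\mathcal N^+$.

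Given $\Sigma$, translate it to $x_h$ and mollify it to a field $\Sigma_h$ supported in $|x-x_h|\le h^3/2$. Define

$$\Theta_h=\frac{\Sigma_h\otimes\mathcal E_h+\mathcal E_h\otimes\Sigma_h}{F_h}-\frac{(\Sigma_h:\mathcal E_h)\,\mathcal E_h\otimes\mathcal E_h}{F_h^2},$$

extended by zero. This is a smooth real field of symmetric maps of $S^{3\times3}$, and $\Theta_h\mathcal E_h=\Sigma_h$. Cauchy's estimate gives $\|\Theta_h\|_{C^j}\le C_jh^{-C_j}e^{3\beta/h}$ for every $j$. Put

$$A_h=A+he^{-4\beta/h}\Theta_h,\qquad\hat w_h=e^{4\beta/h}w_h.$$

Then $A_h\to A$ in $C^\infty$, and $(A_h-A)e(\hat w_h)=\Sigma_h$. Therefore

$$\tilde L_{A_h}\hat w_h+\operatorname{div}\Sigma_h=\tilde L_A\hat w_h,$$

which has $L^2$ norm at most $e^{-4\beta/h}$. ∎

### 6.2 The bias is lost generically

Give $\mathfrak U$ the $C^\infty$ topology. It is a nonempty open subset of a Fréchet space. A **residual** subset, meaning one that contains a countable intersection of open dense sets, is therefore dense.

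**Theorem 6.3** (dense range in every collar). *There is a residual set $\mathfrak G\subset\mathfrak U$ such that $\tilde L_AC_c^\infty(\mathcal N)$ is dense in $L^2(\mathcal N)$ for every $A\in\mathfrak G$ and every collar $\mathcal N$.*

*Proof.* There are countably many collars, so we may fix one. Let

$$\mathcal V(A)=\Big\{v\in L^2(\mathcal N;\mathbb R^3):\int v\cdot\tilde L_Aw=0\ \text{ for all }w\in C_c^\infty(\mathcal N)\Big\}.$$

We must show that $\mathcal V(A)=\{0\}$ on a residual set. By density, compactly supported $H^2$ test functions are also allowed. Each $v\in\mathcal V(A)$ solves $\operatorname{div}(Ae(v))=0$ in $\mathcal N^+$. If $A_k\to A$ and $v_k\in\mathcal V(A_k)$ converge weakly to $v$, then $v\in\mathcal V(A)$.

**Claim 1.** *For $A$ in a residual set, every $v\in\mathcal V(A)$ satisfies $e(v)=0$ in $\mathcal N^+$.*

Fix $\Phi\in C_c^\infty(\mathcal N^+;S^{3\times3})$ and $\varepsilon>0$, and put $f_0=\operatorname{div}\Phi$. The set

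$$\mathfrak D=\{A\in\mathfrak U:\operatorname{dist}_{L^2}(f_0,\tilde L_AC_c^\infty(\mathcal N))<\varepsilon\}$$

is open. Polynomial fields are dense in $\mathfrak U$, so $\mathfrak D$ is dense if its closure contains every polynomial $A\in\mathfrak U$.

Take such an $A$, and let $x_1$ be given by Lemma 6.2. By (A2), the elements of $\mathcal V(A)$ are analytic in $\mathcal N^+$, and the functionals $v\mapsto\partial^\alpha e_{ij}(v)(x_1)$ are continuous. If they all vanish at $v$, then $e(v)=0$ in $\mathcal N^+$, and so $\int f_0\cdot v=0$. Since $\mathcal V(A)$ is a Hilbert space, the functional $v\mapsto\int f_0\cdot v$ lies in their closed span. Thus some distribution $\Sigma$ supported at $x_1$ satisfies

$$\Big|\int f_0\cdot v-\langle\Sigma,e(v)\rangle\Big|\le\frac\varepsilon2\|v\|_{L^2}\qquad\text{for all }v\in\mathcal V(A).\tag{7}$$

Take $A_k,\hat w_k,\Sigma_k$ from Lemma 6.2, and suppose that $A_k\notin\mathfrak D$ along a subsequence. Then there are unit vectors $v_k\in\mathcal V(A_k)$ with $\int f_0\cdot v_k\ge\varepsilon$. A further subsequence converges weakly to some $v\in\mathcal V(A)$ with $\|v\|_{L^2}\le1$ and $\int f_0\cdot v\ge\varepsilon$. By (A2), it converges in $C^\infty$ near $x_1$. Hence

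$$0=\int v_k\cdot\tilde L_{A_k}\hat w_k=\int e(v_k):\Sigma_k+o(1)\longrightarrow\langle\Sigma,e(v)\rangle.$$

This contradicts (7). So $A_k\in\mathfrak D$ for large $k$, and $\mathfrak D$ is dense. The claim follows by intersecting over $\varepsilon=1/n$ and over a countable family of fields $\Phi$ that is dense in $H_0^1(\mathcal N^+)$.

**Claim 2.** *For $A$ in a residual set, no element of $\mathcal V(A)$ equals a nonzero infinitesimal rigid motion in $\mathcal N^+$.*

Let $\mathfrak B_n$ be the set of $A$ for which some $v\in\mathcal V(A)$ with $\|v\|_{L^2}\le n$ restricts to a rigid motion of unit norm in $L^2(\mathcal N^+)$. Rigid motions form a six-dimensional space, so $\mathfrak B_n$ is closed by weak compactness. We show that it has empty interior.

For a tensor field $B$ and a rigid motion $\mathbf r$, define a distribution on $\mathcal N$ by

$$\langle\Psi_B\mathbf r,w\rangle=-\int_{\mathcal N^+}\mathbf r\cdot\operatorname{div}(Be(w))=\int_\Gamma\mathbf r\cdot(Be(w))\nu.$$

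Let $\mathcal Z$ be the space of distributions $L^-v$ with $v\in L^2(\mathcal N)$ and $v=0$ in $\mathcal N^+$. If $A\in\mathfrak B_n$, then $\Psi_A$ is not injective modulo $\mathcal Z$.

Take $B=\chi\,\mathrm{Id}$, where the smooth function $\chi\ge0$ vanishes on one open piece of $\Gamma$ and is positive on another. Suppose that $\Psi_B\mathbf r=L^-v\in\mathcal Z$. Then $v$ is analytic on the connected open set formed by $\mathcal N^+$, $\mathcal N^-$ and the first piece. It vanishes in $\mathcal N^+$, so $v=0$ and $\Psi_B\mathbf r=0$.

Test this identity with a function satisfying $w=0$ and $\partial_\nu w=\mathbf r$ on $\Gamma$. We obtain

$$\int_\Gamma\chi\big(|\mathbf r|^2+(\mathbf r\cdot\nu)^2\big)=0.$$

A rigid motion vanishing at three non-collinear points is zero. So $\Psi_B$ is injective modulo $\mathcal Z$. By finite-dimensional linear algebra, the same holds for $\Psi_{A+tB}=\Psi_A+t\Psi_B$, except for finitely many $t$. Thus $\mathfrak B_n$ has empty interior, which proves the claim.

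Finally, let $A$ satisfy both claims, and let $v\in\mathcal V(A)$. Then $v=0$ in $\mathcal N^+$. The definition of $\mathcal V(A)$ now says that $L^-v=0$ in all of $\mathcal N$. Hence $v$ is analytic in $\mathcal N$, and $v=0$. ∎

Given $f\in L^2(\Omega)$, call $w$ a **piecewise solution** if it belongs to $H^2(\Omega\setminus\overline{\mathcal N_j})$ for every $j$, vanishes on $\partial\Omega$, and solves $L^\pm w=f$ in $\Omega^\pm$. No condition is imposed on $\Gamma$.

**Theorem 6.4** (RM imposes no transmission condition). *Let the host be any homogeneous isotropic material, let the inclusion be analytic and strongly convex, and let $A^+\in\mathfrak G$. For every $f\in L^2(\Omega)$ and every piecewise solution $w$, there are $w_j\in\mathcal H$ with*

$$w_j=w\ \text{ outside }\mathcal N_j,\qquad\tilde R(w_j)\to0.$$

*There are also two-layer $\tanh$ networks $u_{\theta_j}$ with*

$$\tilde R(u_{\theta_j})\to0,\qquad\|u_{\theta_j}-w\|_{H^2(\Omega\setminus\overline{\mathcal N_j})}\to0.$$

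*Proof.* Let $\chi_j$ be a smooth function that vanishes near $\Gamma$ and equals $1$ outside a compact subset of $\mathcal N_j$. Then $\chi_jw\in\mathcal H$, and $f-\tilde L(\chi_jw)$ is an $L^2$ function supported in $\mathcal N_j$. By Theorem 6.3 it lies within $1/j$ of $\tilde L\varphi_j$ for some $\varphi_j\in C_c^\infty(\mathcal N_j)$. Take $w_j=\chi_jw+\varphi_j$. The risk is continuous on $H^2(\Omega)$, so (A5) gives the networks. ∎

**Remark 6.5** (comparison with the scalar case). Conversely, if a sequence has risk tending to zero and converges in $H^2$ outside every collar, its limit is a piecewise solution. So Theorem 6.4 identifies all such limits. They include the exact solution $u$, and also $u$ with the inclusion shifted by an arbitrary rigid motion. Under (1), a sequence in $\mathcal H$ with vanishing risk can only converge to $\tilde u$.

## 7 Discussion: scope of the results

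Like the bias theorems of [18, Section 5.5], our results concern the set of functions with small risk. They do not say which minimizing sequence a given optimizer follows. We give no bound on the functions $w_j$ inside the collars, so regularization may still select among the limits. Any such selection must come from something other than the value of the risk.

Three questions remain open.

1. In the plane, we have not decided whether the finitely many exceptional contrasts allowed by Theorem 4.4 occur.
2. The tensor (3) is strongly anisotropic. We do not know how little anisotropy suffices, or whether a natural crystal has the same property.
3. Theorem 5.6 holds for homogeneous phases, whereas Theorem 6.4 needs an arbitrarily small smooth variation of the inclusion material. We do not know whether a generic variation of the shape alone has the same effect.

## Appendix A. Standard theorems from the literature

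**(A1)** For a system with smooth coefficients and positive definite symbol on a bounded smooth domain, $\|w\|_{H^2}\le C(\|Lw\|_{L^2}+\|w\|_{L^2})$ on $H^2\cap H_0^1$ [1]. For $A\in C^\infty(\bar\Omega;\mathbb P_d)$, Korn's inequality and elliptic regularity make $-\operatorname{div}(Ae(\cdot)):\mathcal H\to L^2$ an isomorphism [3].

**(A2)** An $L^2$ distributional solution of a homogeneous elliptic system with smooth coefficients is smooth. Its derivatives on compact subsets are bounded by its $L^2$ norm, uniformly over uniformly elliptic coefficients that are bounded in $C^\infty$ [1]. If the coefficients are analytic, so is the solution [21].

**(A3)** The index is constant along a continuous path of bounded operators with closed range and finite-dimensional kernel [15, Chapter IV]. A holomorphic Fredholm family on a connected open subset of $\mathbb C$ that is invertible at one point is invertible outside a discrete set with no interior accumulation point [10, Chapter XI].

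**(A4)** Let $p$ be a polynomial of degree at most $n$ with $|p|\le1$ on $[-1,1]$. Then $|p'|\le n^2$ on $[-1,1]$ (Markov), and $|p(t)|\le(2|t|)^n$ for real $|t|\ge1$ (Chebyshev) [2].

**(A5)** Two-layer networks with a smooth, bounded, nonconstant activation approximate every smooth function in $C^2$ on compact sets [13]. They are therefore dense in $H^2(\Omega)$, since restrictions of smooth functions are dense there [11].
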